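\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\sprod}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{theo}[lem]{Theorem}
\newtheorem*{mainResult}{Main Result}
\theoremstyle{definition}
\newtheorem{defi}[lem]{Definition}
\newtheorem{rem}[lem]{Remark}

\title{Planar Arrays Without Redundancy --\\ The Sharp Resolution Limit for the Estimation of Angles of Arrival}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

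\begin{abstract}
The covariance matrix of $m$ antennas carries $m^2-m+1$ real numbers. Asymptotically, a linear array can stably turn at most $82.2\%$ of them into consecutive Fourier coefficients of the angular power distribution. We prove that this loss disappears in the plane. Antennas on a thin ring, almost all of them placed at random, yield $(1-\varepsilon)m^2$ consecutive coefficients, with a noise amplification independent of $m$. With such an array, $TV$-minimization exactly and stably recovers every configuration of uncorrelated sources on the full circle which is separated by $(1+\varepsilon)4\pi/m^2$. No array and no algorithm can do so at separation $4\pi/m^2$.
\end{abstract}

\section{Introduction}

This paper is concerned with the number of planar waves whose \emph{directions of arrival} (DoAs) can be estimated with $m$ antennas, and with how close together these directions may lie. Subspace methods such as MUSIC \cite{schmidt} handle up to $m-1$ waves. For uncorrelated waves much more is possible, since each entry of the covariance matrix acts as a virtual antenna, located at the difference of two antenna positions. Suppose that the antennas lie on a line and that their differences, in half wavelengths, include $-N,\dots,N$. The covariance matrix then lists $2N+1$ consecutive Fourier coefficients of the power distribution. Minimum redundancy arrays \cite{moffet}, nested arrays \cite{pal} and their many successors are designed to make $N$ large.

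Counting pairs gives $N\le\binom m2$, and the ratio $\binom m2/N$ is called the \emph{redundancy}. By the work of R\'edei and R\'enyi \cite{redei} and Leech \cite{leech}, it is asymptotically at least $1.217$. (See \cite{chengu} for recent work on the underlying extremal problem, and \cite{wu} for linear arrays with non-integer positions.) Cyclic difference sets avoid this loss, but only for directions confined to a fixed grid.

Off the grid, a discrete measure can be recovered from its low frequencies by minimizing the total variation ($TV$) norm, as shown by Cand\`es and Fernandez-Granda \cite{cfg1,cfg2}. Tan, Eldar and Nehorai \cite{tan} deduced exact recovery of up to about $m^2/16$ sources with co-prime linear arrays.

\subsection{TV-Minimization for General Antenna Geometries}

Barzegar, Caire, Flinth, Haghighatshoar, Kutyniok and Wunder \cite{source} studied this approach for arbitrary planar arrays, with directions ranging over the full circle. If $M\mu$ denotes the covariance matrix generated by the power distribution $\mu$, their programs are
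\begin{align}
&\min\norm{\mu}_{TV}\ \text{ subject to }\ M\mu=b, \tag{$\mathcal P$}\label{P}\\
&\min\norm{M\mu-b}_2\ \text{ subject to }\ \norm{\mu}_{TV}\le\rho. \tag{$\mathcal P^\rho$}\label{Pe}
\end{align}
They give a guarantee of approximate recovery when the differences of the antennas finely cover a disc of radius $R$. This condition forces $R\lesssim\sqrt m$. They use it to compare linear, rectangular and circular designs. This leaves open which geometry is best, and whether leaving the line gains anything besides a full field of view. We answer both questions asymptotically.

\begin{mainResult}[Streamlined version of Theorems \ref{th:main} and \ref{th:rec} and Proposition \ref{prop:limits}]
Let $\varepsilon\in(0,1)$ and let $m$ be large. There is an array of $m$ antennas in a thin ring with the following properties.
\begin{enumerate}
\item $M\mu$ determines the Fourier coefficients of $\mu$ of order $|n|\le(1-\varepsilon)m^2/2$, up to an error decaying faster than every power of $m$. The noise amplification depends only on $\varepsilon$.
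\item Every positive discrete measure whose atoms are separated by $(1+\varepsilon)4\pi/m^2$ is recovered exactly by \eqref{P} and stably by \eqref{Pe}.
\end{enumerate}
For $\varepsilon=0$, no array has either property.
\end{mainResult}

The optimal asymptotic redundancy of planar arrays is therefore $1$, and $(1-o(1))m^2/2$ sources can be resolved stably. Both curvature and irregularity are needed. We show that the bound $1.217$ persists for linear arrays with arbitrary real positions, and that the uniform circular array already fails for $m$ equispaced sources.

Expanding the response of a general array in a Fourier series is known as manifold separation \cite{belloni}, and underlies the gridless algorithms in \cite{source,raj}. Irregular ring-like arrays are familiar in radio astronomy \cite{keto}, where the aim is to cover a two-dimensional region by differences. Among rigorous results on random designs, the closest we know are \cite{hugel} and \cite{chardon}. The first recovers a fixed on-grid scene of order $m^2/\log^2$ targets with random signs. The second samples Helmholtz solutions at independent points, with at least logarithmic oversampling. Our problem requires a bound on the smallest singular value at oversampling ratio $1+\varepsilon$, for a matrix whose $m^2$ rows depend on only $m$ random points.

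\subsection{Notation}

We identify $\theta\in\T=\R/2\pi\mathbb Z$ with the direction $u_\theta=(\cos\theta,\sin\theta)$. Integrals and $L^p$-norms on $\T$ use the normalized measure, and $\norm f_{C^2}=\max_{i\le2}\norm{f^{(i)}}_\infty$. The space of trigonometric polynomials of degree at most $N$ is $\calT_N$. For matrices, $\norm\cdot_2$ is the Frobenius norm and $\norm\cdot$ the operator norm. We write $vv^*$ for the operator $f\mapsto\sprod{f,v}v$, and identify scalars with multiples of the identity. The symbol $\lesssim$ hides a constant whose dependence is stated in each section, and subscripts indicate additional dependence. $O(N^{-\infty})$ means $O_A(N^{-A})$ for every $A$.

\section{Theory}

We first describe the model and the notion of a virtual array. We then state the main results and compare them with what other geometries can do. All proofs are postponed to Section \ref{sec:proofs}.

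\subsection{Physical Model}

We use the model of \cite{source}. The antennas lie at $\Delta_1,\dots,\Delta_m\in\R^2$, in units of the wavelength divided by $2\pi$. An antenna at $x$ responds to a wave from direction $\theta$ with $e_x(\theta)=\exp(\ii\sprod{x,u_\theta})$. Uncorrelated sources with directions $\theta_j$ and powers $c_j>0$ are described by $\mu_0=\sum_{j=1}^sc_j\delta_{\theta_j}$, normalized so that $\norm{\mu_0}_{TV}=1$. Their covariance matrix is $M\mu_0$, where for a complex measure $\mu$
\[
M\mu=\Big(\int_\T e_{\Delta_j-\Delta_k}\,d\mu\Big)_{j,k=1}^m .
\]
For $p\in\C^{m\times m}$ we put $Wp=\sum_{j,k}p_{jk}e_{\Delta_j-\Delta_k}$. Then
\begin{equation}\label{eq:dual}
\Big|\int Wp\,d\mu\Big|\le\norm p_2\norm{M\mu}_2 .
\end{equation}

\subsection{Virtual Arrays}

\begin{defi}
A design has an \emph{$(N,C,\delta)$-virtual array} if for every $g\in\calT_N$ there is a $p$ with
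\[
\norm p_2\le C\norm g_2\qquad\text{and}\qquad\norm{Wp-g}_{C^2}\le\delta\norm g_2 .
\]
\end{defi}

By \eqref{eq:dual}, such a design satisfies
\[
\Big(\sum_{|n|\le N}|\widehat\mu(n)|^2\Big)^{1/2}\le C\norm{M\mu}_2+\delta\norm\mu_{TV}
\]
for every measure $\mu$, sparse or not. Thus $C$ is the noise amplification, $\delta$ is the bias, and $\binom m2/N$ is the redundancy. We will use the following design.

\begin{defi}\label{def:ring}
Let $N$ and $K\ge13$ be integers and put $\eta=K^{-4}$. Let $\nu$ be the uniform distribution on the ring $\{N/2\le|x|\le(1+\eta)N/2\}$. Let $k$ be the least integer with $\binom k2\ge N$, and let $k'=\lceil\eta k\rceil$. The \emph{ring design} consists of independent $\nu$-distributed antennas $x_1,\dots,x_k,y_1,\dots,y_{k'}$, together with the at most $30\sqrt{N/K}$ explicit antennas of Lemma \ref{lem:edge}.
\end{defi}

\subsection{Main Result}

\begin{theo}\label{th:main}
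For every $\varepsilon\in(0,1)$ there are $K$ and $C$ with the following property. Let $A>0$, let $m\ge m_0(\varepsilon,A)$, and put $N=\lceil(1-\varepsilon)m^2/2\rceil$. Then the ring design has at most $m$ antennas, all within distance $\varepsilon N$ of the circle $|x|=N/2$. With probability at least $1-\varepsilon$, it has an $(N,C,N^{-A})$-virtual array.
\end{theo}

For separated sources, the bias can be removed completely. This holds for every geometry.

\begin{theo}\label{th:rec}
For every $\varepsilon\in(0,1)$ there are $N_0$ and $\delta_0>0$ with the following property. Suppose that a design has an $(N,C,\delta)$-virtual array with $N\ge N_0$ and $\delta\le\delta_0$. Let $\mu_0=\sum_{j=1}^sc_j\delta_{\theta_j}$ be a probability measure whose atoms are separated by $(1+\varepsilon)2\pi/N$. Then $\mu_0$ is the unique solution of \eqref{P} with $b=M\mu_0$.

If $\norm{b-M\mu_0}_2\le\sigma$ and $\rho\ge1$, every solution $\mu_*$ of \eqref{Pe} obeys
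\[
\sum_{j=1}^s|\mu_*(I_j)-c_j|+\int\min\{1,N\dist(\theta,\supp\mu_0)\}^2\,d|\mu_*|(\theta)\ \lesssim_\varepsilon\ C\sqrt{\frac sN}\,\sigma+\rho-1,
\]
where $I_j=[\theta_j-1/N,\theta_j+1/N]$.
\end{theo}

Theorem \ref{th:main} with $\varepsilon/4$ and Theorem \ref{th:rec} with $\varepsilon/2$ give the two properties in the Main Result. The next proposition shows that the number of coefficients, the aperture and the separation are all asymptotically optimal.

\begin{prop}\label{prop:limits}
Consider any planar design with $m\ge3$ antennas.
\begin{enumerate}
\item If it has an $(N,C,\delta)$-virtual array with $\delta<1$, then $N\le\binom m2$.
\item If in addition its diameter is at most $(1-\varepsilon)N$, then $C\ge(1-\delta)m^{-1}\exp(c_\varepsilon N)$ with $c_\varepsilon>0$.
\item There are two distinct probability measures, each with atoms separated by $4\pi/m^2$, which have the same covariance matrix.
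\end{enumerate}
\end{prop}

\begin{rem}
\begin{enumerate}
\item Here is the reason why the plane beats the line. On a line, each difference supplies one frequency. Redundancy $1$ would require the differences to be uniformly distributed, which is impossible for an autocorrelation. In the plane, the instantaneous frequency of $e_q$ sweeps through $[-|q|,|q|]$, so a long difference can stand in for any lower frequency. What remains is a matching condition of Hall type: for each $t$, at least $(1-t)N$ pairs must have distance at least $tN$. The ring satisfies this with no more than $N+O(\sqrt N)$ pairs in total, see \eqref{eq:hall}.
\item The results are asymptotic. The proof gives a very large $m_0$, and we make no claim about small arrays.
\end{enumerate}
\end{rem}

\subsubsection{Other Geometries}

\paragraph{Linear Arrays.}
A linear array cannot tell its two sides apart. We therefore judge it in its natural variable $u=\pi\sin\theta$, with positions $x_j\in\R$ in half wavelengths. Even when a large bias and polynomial noise amplification are allowed, the classical bound remains in force.

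\begin{prop}\label{prop:linear}
Fix $A>0$ and let $x_1,\dots,x_m\in\R$. Suppose that for every $g\in\calT_N$ there is a $p$ with $\norm p_2\le N^A\norm g_2$ and
\[
\Big\Vert g-\sum_{j,k}p_{jk}e^{\ii(x_j-x_k)u}\Big\Vert_2\le\tfrac12\norm g_2,
\]
the norm being taken over $u\in[-\pi,\pi]$. Then $m^2\ge(2.434-o(1))N$ as $N\to\infty$.
\end{prop}

\paragraph{Uniform Circular Arrays.}
The quality parameter $\gamma(R)$ of \cite{source} rates this design as highly as the best sparse rectangular ones. For exact recovery, however, its symmetry costs a factor of order $m$.

\begin{prop}\label{prop:uca}
Let $\Delta_j=Du_{2\pi j/m}$ with any radius $D$, and let $\mu_\alpha=\frac1m\sum_{r=1}^m\delta_{\alpha+2\pi r/m}$. Then $M\mu_\alpha=M\mu_{\pi-\alpha}$ for all $\alpha$. In particular, recovery fails at separation $2\pi/m$.
\end{prop}

\section{Proofs}\label{sec:proofs}

\subsection{The Ring Design}

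Throughout this subsection, $K$ is fixed, implicit constants may depend on $K$, and $N$ is large in terms of all fixed parameters. We use the notation of Definition \ref{def:ring}, so that $k^2\sim2N$. Put
\[
N'=\lfloor(1+2\eta)N\rfloor,\qquad\calH=\calT_{N'},\qquad d=\dim\calH\le3N.
\]
Let $v_x$ be the orthogonal projection of $e_x$ onto $\calH$, and let $Q$ be the projection onto the frequencies $N<|n|\le N'$. Recall that the $n$-th Fourier coefficient of $e_x$ has modulus $|J_n(|x|)|$, where $J_n$ is the Bessel function. In particular $\sum_nJ_n(r)^2=1$. Shifting the contour in the integral defining this coefficient gives
\begin{equation}\label{eq:tail}
|J_n(r)|\le\exp(r\sinh t-|n|t)\qquad(r,t\ge0).
\end{equation}
The central object is the operator
\[
S=\sum_{i\ne j}v_{x_i-x_j}v_{x_i-x_j}^*\quad\text{on }\calH .
\]
The proof has three steps. We first show that $S+Q$ has few small eigenvalues. We then show that the antennas $y_t$ remove all of them. Finally, the explicit antennas supply the frequencies in the range of $Q$.

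\subsubsection{Averages of Plane Waves}

The first lemma contains two classical facts of Fourier restriction theory, the Agmon--H\"ormander trace estimate and the change of variables of Fefferman and Zygmund.

\begin{lem}\label{lem:avg}
Let $x\sim\nu$.
\begin{enumerate}
\item For $f\in L^2(\T)$ and $b\in\R^2$, we have $\E|\sprod{f,e_{\pm(x-b)}}|^2\lesssim N^{-1}\norm f_2^2$.
\item If $F\in L^2(\T^2)$ is supported in $\{|\sin(\theta-\theta')|\ge\kappa\}$, then
\[
\E\Big|\iint F(\theta,\theta')e_x(\theta)\overline{e_x(\theta')}\Big|^2\lesssim\frac{\norm F_2^2}{\kappa N^2}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
The measure $\nu$ is symmetric, is supported in $\{|x|\le N\}$, and has density $\lesssim N^{-2}$.

1. Since $e_{x-b}=e_x\overline{e_b}$, we may take $b=0$ and the plus sign. Split $\T$ into four arcs, on each of which $\sin\theta$ or $\cos\theta$ has derivative at least $1/\sqrt2$ in modulus. On each arc, use this function as the variable, and apply Plancherel's theorem in the corresponding coordinate of $x$. Integrating the other coordinate over $[-N,N]$ gives $\int_{|x|\le N}|\sprod{f,e_x}|^2dx\lesssim N\norm f_2^2$.

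2. The map $(\theta,\theta')\mapsto u_\theta-u_{\theta'}$ has Jacobian $|\sin(\theta-\theta')|$. It is injective on each of the sets where $\sin(\theta-\theta')$ is positive or negative. Change variables on each set and apply Plancherel's theorem in $\R^2$.
\end{proof}

The next lemma is where the shape of the ring is used. Its second part is a robust form of the matching condition.

\begin{lem}\label{lem:hall}
Let $q=x_1-x_2$.
\begin{enumerate}
\item $\E J_n(|q|)^2\gtrsim1/N$ for $|n|\le N$.
\item For every $\zeta\in(0,1)$ there is a $c_\zeta\in(0,1)$ such that every set $A\subseteq[-N,N]$ of integers of equal parity satisfies
\[
N\,\PP\Big(\sum_{n\in A}J_n(|q|)^2\ge c_\zeta\Big)\ge|A|-5\zeta N .
\]
\end{enumerate}
\end{lem}

\begin{proof}
For $n\ge0$ and $n+\zeta N\le r\le2N$, stationary phase gives Debye's formula
\[
J_n(r)=\sqrt{2/\pi}\,(r^2-n^2)^{-1/4}\big(\cos\phi_n(r)+O_\zeta(1/N)\big),
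\]
where $\phi_n(r)=\sqrt{r^2-n^2}-n\arccos(n/r)-\pi/4$. We have $\phi_n'(r)=\sqrt{1-n^2/r^2}\in[\sqrt{\zeta/2},1]$. Hence the set of such $r$ with $|\cos\phi_n(r)|\le t$ has length $O_\zeta(tN)$. The density of $|q|$ is $\lesssim1/N$, and $J_{-n}^2=J_n^2$. So there is a $c=c(\zeta)\in(0,1)$ with
\begin{equation}\label{eq:smallball}
\PP\big(|q|\ge|n|+\zeta N,\ J_n(|q|)^2<c/N\big)\le\zeta\qquad(|n|\le N).
\end{equation}
The probability $\pi_0$ that $|q|\ge(1+\eta/2)N$ is positive and independent of $N$. Taking $\zeta=\min\{\eta,\pi_0\}/2$ in \eqref{eq:smallball} proves part 1.

The angle $\alpha$ between $x_1$ and $x_2$ is uniformly distributed, and
\[
|q|^2=(|x_1|-|x_2|)^2+4|x_1||x_2|\sin^2(\alpha/2)\ge N^2\sin^2(\alpha/2).
\]
Since $\arccos$ is concave on $[0,1]$, this gives
\begin{equation}\label{eq:hall}
\PP(|q|\ge tN)\ge\tfrac2\pi\arccos t\ge1-t\qquad(0\le t\le1).
\end{equation}
For part 2 we may assume $|A|>5\zeta N$. Let $A'$ consist of $\lceil\zeta N\rceil$ elements of $A$ of smallest modulus, and let $n_0$ be the largest modulus in $A'$. At most $N-n_0+2$ integers of a given parity satisfy $n_0\le|n|\le N$. Therefore $N-n_0\ge|A|-\zeta N-3$, and \eqref{eq:hall} yields
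\[
N\,\PP(|q|\ge n_0+\zeta N)\ge|A|-2\zeta N-3 .
\]
By \eqref{eq:smallball} and Markov's inequality, the part of this event on which $J_n(|q|)^2<c/N$ for at least half of the $n\in A'$ has probability at most $2\zeta$. On the remaining part, the sum over $A$ is at least $c_\zeta:=c\zeta/2$.
\end{proof}

\subsubsection{Adding One Antenna}

A new antenna creates about $k$ differences at once, and these are strongly dependent. The following lemma controls their joint effect.

\begin{lem}\label{lem:block}
Let $b_1,\dots,b_l$ be independent with law $\nu$, where $k-3\le l\le k$, and put $B_x=\sum_jv_{x-b_j}v_{x-b_j}^*$. Let $\E_x$ denote the average over $x\sim\nu$ with the $b_j$ fixed. For every $\zeta>0$ there is a $D\ge1$ such that, with probability at least $1-\zeta$,
\begin{align}
\E_xB_x+Q/k&\succeq\frac1{Dk},\label{eq:first}\\
\E_x[B_xGB_x]&\preceq\frac Dk\Big(\frac{\tr G^{40}}d\Big)^{1/40}\quad\text{for all }G\succeq0\text{ on }\calH.\label{eq:second}
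\end{align}
\end{lem}

\begin{proof}
\emph{The first moment.} We use the matrix Chernoff bound \cite{tropp}: if a sum of independent $d\times d$ matrices $0\preceq Z_j\preceq R$ has mean $\succeq\lambda$, then it is $\succeq\lambda/2$ except with probability $d\exp(-\lambda/8R)$. Take $Z_j=\E_xv_{x-b_j}v_{x-b_j}^*+Q/(kl)$. Lemma \ref{lem:avg} gives $R\lesssim1/N$. By rotation invariance, $\E Z_j$ is diagonal in the Fourier basis, and its diagonal entries are $\gtrsim1/N$ by Lemma \ref{lem:hall}. So \eqref{eq:first} holds with probability $1-o(1)$.

For \eqref{eq:second}, consider $\mathbf B_x=\sum_je_{x-b_j}e_{x-b_j}^*$ on $L^2(\T)$. Its kernel is
\[
e_x(\theta)\overline{e_x(\theta')}\,\beta(\theta,\theta'),\qquad\beta(\theta,\theta')=\sum_j\overline{e_{b_j}(\theta)}e_{b_j}(\theta').
\]
We establish two properties of the points $b_j$.

\emph{Short arcs.} With probability at least $1-\zeta/2$, every dyadic arc $I$, of normalized length $\kappa$ say, satisfies
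\begin{equation}\label{eq:arcs}
\norm{1_I\mathbf B_x1_I}\lesssim_\zeta\kappa^{1/8}\quad\text{for all }x.
\end{equation}
Indeed, the left side is the norm of the Gram matrix of the functions $1_Ie_{b_j}$. It is thus at most $\kappa+X_I^{1/2}$, where $X_I=\sum_{i\ne j}|\sprod{1_Ie_{b_i},e_{b_j}}|^2$. Each term of $X_I$ is at most $\kappa^2$, and its average over either of its two points is $\lesssim\kappa/N$ by Lemma \ref{lem:avg}. Expand $X_I^2$. If two pairs are different as sets, integrate first over a point which occurs in only one of them. This gives
\[
\E X_I^2\lesssim l^4(\kappa/N)^2+l^2\kappa^3/N\lesssim\kappa^2 .
\]
There are $1/\kappa$ arcs of length $\kappa$, so the sum of $\kappa^{-1/2}X_I^2$ over all dyadic arcs has expectation $\lesssim1$. Markov's inequality proves \eqref{eq:arcs}.

\emph{The kernel.} With probability $1-o(1)$,
\begin{equation}\label{eq:kernel}
\sup_{\theta'}\norm{\beta(\cdot,\theta')}_4\lesssim\sqrt k .
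\end{equation}
For fixed $\theta'$, the function $\beta(\cdot,\theta')$ is a sum of $l$ independent, identically distributed unimodular functions $\xi_j$. The map $h\mapsto\sprod{h,\xi_j}$, with values in the square integrable random variables, has norm at most $1$ on $L^1(\T)$ and norm $\lesssim N^{-1/2}$ on $L^2(\T)$. By interpolation it has norm $\lesssim N^{-1/4}$ on $L^{4/3}(\T)$. Consequently
\[
\Big\Vert\sum_j\E\xi_j\Big\Vert_4\lesssim lN^{-1/4}\lesssim\sqrt k,\qquad V:=\sup_{\norm h_{4/3}\le1}\sum_j\E|\sprod{h,\xi_j-\E\xi_j}|^2\lesssim1 .
\]
Let $Z=\norm{\sum_j(\xi_j-\E\xi_j)}_4$. Expanding the fourth power gives $\E Z\lesssim\sqrt k$. Talagrand's inequality (see \cite{bousquet}) states that the norm $Z$ of a sum of centered i.i.d.\ vectors of norm at most $2$, with weak variance $V$, satisfies
\[
\PP\big(Z\ge2\E Z+C_0(\sqrt{Vt}+t)\big)\le\exp(-t)
\]
with a universal $C_0$. Take $t=\sqrt k$ and a union bound over $N^2$ equispaced values of $\theta'$. Since $|\partial_{\theta'}\beta|\le lN$, we obtain \eqref{eq:kernel}.

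\emph{Projections.} Assume \eqref{eq:arcs} and \eqref{eq:kernel}. Let $\Pi$ be the projection onto a subspace of $\calH$ of dimension $r\ge1$, and let $f\in\calH$ be a unit vector. We claim that
\begin{equation}\label{eq:proj}
\E_x\norm{\Pi B_xf}_2^2=\E_x\norm{\Pi\mathbf B_xf}_2^2\lesssim_\zeta k^{-1}(r/d)^{1/20}.
\end{equation}
Partition $\T$ into dyadic arcs of normalized length $\kappa$, where $\kappa\le(r/d)^{2/5}<2\kappa$. Write $I\sim J$ if the closure of $I$ meets that of $J$ or that of $J+\pi$. Each arc is related to at most six arcs. Put $\mathbf B_x'=\sum_{I\sim J}1_I\mathbf B_x1_J$ and $\mathbf B_x''=\mathbf B_x-\mathbf B_x'$. Since $\mathbf B_x\succeq0$,
\[
\norm{\mathbf B_x'f}_2^2\le6\sum_{I\sim J}\norm{1_I\mathbf B_x1_Jf}_2^2\le6\sum_{I\sim J}\norm{1_I\mathbf B_x1_I}\,\sprod{\mathbf B_x1_Jf,1_Jf}.
\]
By \eqref{eq:arcs} and Lemma \ref{lem:avg}, the average of this over $x$ is $\lesssim_\zeta\kappa^{1/8}l/N\lesssim k^{-1}(r/d)^{1/20}$.

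The kernel of $\mathbf B_x''$ is supported in $\{|\sin(\theta-\theta')|\ge\kappa\}$. Let $g_1,\dots,g_r$ be an orthonormal basis of the range of $\Pi$, and put $w=\sum_i|g_i|^2$. Then $w\le d$ and $\int w=r$, so $\norm w_2\le\sqrt{rd}$. The second part of Lemma \ref{lem:avg}, the Cauchy--Schwarz inequality in $\theta$, and \eqref{eq:kernel} give
\[
\sum_i\E_x|\sprod{\mathbf B_x''f,g_i}|^2\lesssim\frac1{\kappa N^2}\iint|\beta(\theta,\theta')|^2w(\theta)|f(\theta')|^2\lesssim\frac{k\sqrt{rd}}{\kappa N^2}\lesssim\frac{(r/d)^{1/10}}k .
\]
This proves \eqref{eq:proj}.

\emph{General $G$.} Put $H=(d^{-1}\tr G^{40})^{1/40}$. We have $G=\int_0^\infty\Pi_\lambda\,d\lambda$, where $\Pi_\lambda$ is the spectral projection for $(\lambda,\infty)$. Its rank is at most $d\min\{1,(H/\lambda)^{40}\}$. Since $\int_0^\infty\min\{1,(H/\lambda)^2\}\,d\lambda=2H$, \eqref{eq:second} follows from \eqref{eq:proj}.
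\end{proof}

\subsubsection{Almost All Eigenvalues}

We now use the leave-one-out method of random matrix theory (see e.g.\ \cite{bai}), leaving out two antennas at a time. For matrices with independent entries, the relation between matching conditions and the spectrum near zero is studied in \cite{kruger}.

\begin{prop}\label{prop:bulk}
$\displaystyle\lim_{\tau\downarrow0}\ \limsup_{N\to\infty}\ \frac\tau N\,\E\tr(S+Q+\tau)^{-1}=0$.
\end{prop}

\begin{proof}
Since $e_{-q}(\theta)=e_q(\theta+\pi)$, the operator $S$ preserves the spaces of even and of odd frequencies. It suffices to treat one of these two subspaces, say $\calH'$. From now on, all operators act on $\calH'$, and $n$ runs over its frequencies. Let $w_q$ be $\sqrt2$ times the projection of $e_q$ onto $\calH'$. Then $w_{-q}=\pm w_q$ and
\[
S=\sum_{i<j}w_{x_i-x_j}w_{x_i-x_j}^* .
\]
Fix $\tau\in(0,1)$. All $o(\cdot)$ terms refer to $N\to\infty$ with $\tau$ fixed. Let $G=(S+Q+\tau)^{-1}$, and let $G_0$ be the same resolvent with the antennas $x_1,x_2$ deleted. By rotation invariance, $\E G_0$ is diagonal in the Fourier basis. Call its entries $g_n$. They satisfy $0<g_n\le1/\tau$, and $g_n\le1$ if $|n|>N$. As $G\preceq G_0$, it is enough to bound $\tau\sum_ng_n$.

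\emph{Step 1: Concentration.} We claim that $\operatorname{Var}\sprod{G_0f,f}=o(1)$, uniformly over deterministic unit vectors $f\in\calH'$.

For $j\ge3$, let $G^{(j)}$ be the resolvent with $x_1,x_2,x_j$ deleted, and put $f'=G^{(j)}f$. Form $B_x$ from the remaining $k-3$ antennas. For $Y\succ0$ and $Z\succeq0$ one has $0\preceq Y^{-1}-(Y+Z)^{-1}\preceq Y^{-1}ZY^{-1}$. Therefore
\[
0\le\sprod{(G^{(j)}-G_0)f,f}\le\min\{1/\tau,\ 2\sprod{B_{x_j}f',f'}\}.
\]
Square this and average over $x_j$. By Lemma \ref{lem:avg}, the result is always $\lesssim_\tau1/k$. On the event of Lemma \ref{lem:block} it is $\lesssim_\tau Dd^{-1/40}/k$, by \eqref{eq:second} applied to $f'f'^*$. The Efron--Stein inequality now gives
\[
\operatorname{Var}\sprod{G_0f,f}\le\sum_{j\ge3}\E\sprod{(G^{(j)}-G_0)f,f}^2\lesssim_\tau\zeta+D(\zeta)d^{-1/40}.
\]
Since $\zeta$ is arbitrary, the claim follows. By polarization, it extends to $\sprod{G_0f_1,f_2}$ for deterministic bounded vectors $f_1,f_2$.

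\emph{Step 2: An equation for the $g_n$.} Put $q=x_1-x_2$. For a set $A\subseteq[-N,N]$ of frequencies, let
\[
h_A(q)=2\sum_{n\in A}g_nJ_n(|q|)^2,\qquad h(q)=2\sum_ng_nJ_n(|q|)^2 .
\]
We claim that, uniformly in $A$,
\begin{equation}\label{eq:dyson}
|A|-\tau\sum_{n\in A}g_n=N\,\E\frac{h_A(q)}{1+h(q)}+o(N).
\end{equation}
Let $\Phi$ be the projection onto the frequencies in $A$, and let $w=w_q$. Since $\Phi Q=0$, we have $\tr\Phi(1-\tau G)=\tr\Phi SG$. The operator $G_0-G$ has rank at most $2k$ and norm at most $1/\tau$. Taking expectations and using the symmetry between the pairs, we get
\[
|A|-\tau\sum_{n\in A}g_n=\binom k2\,\E\sprod{\Phi w,Gw}+O(k).
\]
Here $\binom k2=N+O(k)$. Let $G_1$ be the resolvent with only the term $ww^*$ removed. By the Sherman--Morrison formula,
\[
\sprod{\Phi w,Gw}=\frac{\sprod{\Phi w,G_1w}}{1+\sprod{w,G_1w}} .
\]
Let $U$ have the columns $w_{x_i-x_j}$ with $i\le2<j$. Then $G_0-G_1=G_1UU^*G_0$. Moreover $\norm{G_1U}^2\le1/\tau$, because $UU^*\preceq G_1^{-1}$. Hence
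\[
\E\norm{(G_0-G_1)w}_2^2\le\frac1\tau\sum_{i\le2<j}\E|\sprod{w_{x_1-x_2},G_0w_{x_i-x_j}}|^2\lesssim_\tau\frac kN=o(1).
\]
In each term we applied Lemma \ref{lem:avg} to the point $x_{3-i}$, on which $G_0w_{x_i-x_j}$ does not depend.

In the fraction above, both inner products are bounded by $2/\tau$, and the denominator is at least $1$. We may thus replace $G_1$ by $G_0$ at a cost of $o(1)$ in expectation. Since $G_0$ is independent of $q$, Step 1 allows us to replace it by $\E G_0$ in turn. The fraction then becomes $h_A(q)/(1+h(q))$, which proves \eqref{eq:dyson}.

\emph{Step 3: The matching argument.} Fix $\zeta\in(0,1)$, and put $T=2/(\zeta c_\zeta)$ and $R=\lceil2/\zeta\rceil$. The sets $A_i=\{n:g_n>T^i\}$, $i\ge0$, are decreasing, lie in $[-N,N]$, and have at most $N+1$ elements. So there is an $i<R$ with $|A_i\setminus A_{i+1}|\le\zeta N$. Take $A=A_i$.

If $\sum_{n\in A_{i+1}}J_n(|q|)^2\ge c_\zeta$, then
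\[
h_A(q)\ge2c_\zeta T^{i+1}=4T^i/\zeta,\qquad1+h(q)-h_A(q)\le3T^i,
\]
and hence $h_A(q)/(1+h(q))\ge1-\zeta$. By Lemma \ref{lem:hall} applied to $A_{i+1}$, the right side of \eqref{eq:dyson} is at least $|A|-7\zeta N-o(N)$. Thus $\tau\sum_{n\in A}g_n\le7\zeta N+o(N)$. Outside $A$ we have $g_n\le T^R$. Altogether,
\[
\limsup_{N\to\infty}\frac\tau N\sum_ng_n\le7\zeta+3\tau T^R .
\]
The numbers $T$ and $R$ do not depend on $\tau$. Let $\tau\downarrow0$, and then $\zeta\downarrow0$.
\end{proof}

\subsubsection{The Smallest Eigenvalue}

The remaining small eigenvalues are removed by the barrier method of \cite{bss}, which was first applied to random samples in \cite{sv}. Potentials with higher powers appear in \cite{alo,leesun}. Lemma \ref{lem:block} lets us run the method with whole antennas in place of rank one updates.

\begin{prop}\label{prop:barrier}
Let $B_y=\sum_{j\le k}v_{y-x_j}v_{y-x_j}^*$. For every $\zeta>0$ there is a $\tau>0$, independent of $N$, such that with probability at least $1-2\zeta$,
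\[
S+\sum_{t\le k'}B_{y_t}+2Q\succeq\tau .
\]
\end{prop}

\begin{proof}
Take $D$ from Lemma \ref{lem:block} with $b_j=x_j$, and put $\alpha=\eta/(1600D^3)$. By Proposition \ref{prop:bulk}, we can fix $\tau\in(0,\alpha)$ such that for large $N$,
\begin{equation}\label{eq:tau}
\tau\,\E\tr(S+Q+\tau)^{-1}\le\zeta\alpha^{40}d .
\end{equation}
Put $H=\alpha/\tau$, $\delta=2\tau/k'$ and $Z_t=B_{y_t}+Q/k$, and consider
\[
Y_t=S+Q+\tau+\sum_{i\le t}(Z_i-\delta),\qquad0\le t\le k'.
\]
Call $Y_t$ \emph{admissible} if $Y_t\succ0$ and $\tr Y_t^{-40}\le dH^{40}$. Since $k'\le k$, the assertion holds as soon as $Y_{k'}$ is admissible.

Condition on points $x_1,\dots,x_k$ satisfying \eqref{eq:first} and \eqref{eq:second}. Suppose that $Y_t$ is admissible. Then $\delta\norm{Y_t^{-1}}\le\delta Hd^{1/40}\le1/2$ for large $N$. So $G=(Y_t-\delta)^{-1}$ satisfies $0\prec G\preceq2Y_t^{-1}$, and by convexity
\begin{equation}\label{eq:shift}
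\tr G^{40}\le\tr Y_t^{-40}+40\,\delta\tr G^{41}.
\end{equation}
Write $Z=Z_{t+1}$. Then $Y_{t+1}=G^{-1}+Z\succ0$, and its inverse $G'$ satisfies $G'\preceq G$. If $f$ is a unit eigenvector of $G'$ with eigenvalue $\lambda$, Jensen's inequality gives $\sprod{G^{39}f,f}\ge\sprod{Gf,f}^{39}\ge\lambda^{39}$. Hence $\tr G'^{40}\le\tr G'G^{39}$. For $0<\omega\le1$, the inequality $(1+X)^{-1}\preceq1-X+X^2$ for $X\succeq0$ shows that
\[
G'\preceq(G^{-1}+\omega Z)^{-1}\preceq G-\omega GZG+\omega^2GZGZG .
\]
Consequently,
\[
\tr Y_{t+1}^{-40}\le\tr G^{40}-\omega\tr(G^{41}Z)+\omega^2\tr(G^{41}ZGZ).
\]
We now average over $y_{t+1}$ alone. By \eqref{eq:first} and \eqref{eq:second},
\[
\E Z\succeq\frac1{Dk},\qquad\E[ZGZ]\preceq2\,\E[B_{y_{t+1}}GB_{y_{t+1}}]+\frac{2\norm G}{k^2}\preceq\frac{5DH}k .
\]
With $\omega=1/(10D^2H)$ and \eqref{eq:shift}, we arrive at
\[
\E\tr Y_{t+1}^{-40}\le\tr Y_t^{-40}+\Big(40\,\delta-\frac1{20D^3Hk}\Big)\tr G^{41}\le\tr Y_t^{-40}.
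\]
The last step uses $\delta\le2\tau/(\eta k)$ and $\tau H=\alpha$.

Thus $\tr Y_t^{-40}$, stopped at the first inadmissible index, is a nonnegative supermartingale. At that index $Y_t$ is still positive definite, so the trace exceeds $dH^{40}$. The conditional probability that there is such an index is therefore at most
\[
\frac{\tr Y_0^{-40}}{dH^{40}}\le\frac{\tau\tr Y_0^{-1}}{d\alpha^{40}},
\]
where we used $Y_0\succeq\tau$. By \eqref{eq:tau}, the right side has expectation at most $\zeta$. The event on which we conditioned fails with probability at most $\zeta$.
\end{proof}

\subsubsection{The Highest Frequencies}

The range of $Q$ is a narrow band of frequencies. It can be reached with few antennas, using translated nested arrays \cite{pal} which share their dense parts.

\begin{lem}\label{lem:edge}
There is an explicit set of at most $30\sqrt{N/K}$ antennas, within distance $7N/K$ of the circle $|x|=N/2$, with the following property. For every $h$ in the range of $Q$ there is a $p$, supported on pairs of these antennas, with
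\[
\norm p_2\lesssim\norm h_2,\qquad\norm{Wp-h}_{C^2}=O(N^{-\infty})\norm h_2 .
\]
\end{lem}

\begin{proof}
Let $\vartheta_j=2\pi j/K^2$ for $0\le j<K^2$. Choose a smooth partition of unity $(\chi_j)$, with $\chi_j$ supported in $|\theta-\vartheta_j|\le2\pi/K^2$. Split the indices into $K$ groups of $K$ consecutive ones. We describe antennas which reproduce $\chi_jh$ for the group $0\le j<K$. The other groups are handled by rotated copies.

Put $\ell=\lceil50\eta N\rceil$, $a=\lceil\sqrt{K\ell}\,\rceil$, $z=(0,N/2)$ and $q_j=N(-\sin\vartheta_j,\cos\vartheta_j)$. The antennas are
\begin{align*}
&-z-(\iota,r),&&\iota\in\{0,1\},\ 0\le r<a,\\
&q_j-z+(0,at),&&0\le j<K,\ |t|\le\lceil\ell/a\rceil,
\end{align*}
with integers $r,t$. They lie within $7N/K$ of $\pm z$. Their differences include $q_j+(\iota,r)$ for $\iota\in\{0,1\}$ and all integers $|r|\le\ell$. The $K$ groups together use $4K^{3/2}\sqrt\ell+O(1)\le30\sqrt{N/K}$ antennas.

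Since $e_{-q}=\overline{e_q}$, we may assume that the frequencies of $h$ lie in $(N,N']$. The function $f=\chi_jh\,\overline{e_{q_j}}$ is supported in $|\theta|\le2\pi/K<1/2$. For $|u|\le\sin\frac12$, put
\[
F_1(u)=\frac{f(\arcsin u)}{2\ii\sin\sqrt{1-u^2}},\qquad F_0(u)=-e^{-\ii\sqrt{1-u^2}}F_1(u).
\]
Extended by zero, these are smooth functions on $[-\pi,\pi]$. Checking the cases $\cos\theta>0$ and $\cos\theta\le0$ separately, we find $f(\theta)=F_0(\sin\theta)+e^{\ii\cos\theta}F_1(\sin\theta)$ on all of $\T$. Expanding $F_0$ and $F_1$ in Fourier series gives
\[
\chi_jh=\sum_{\iota\in\{0,1\}}\sum_{r\in\mathbb Z}\widehat F_\iota(r)\,e_{q_j+(\iota,r)} .
\]
By Parseval's identity, the coefficients have norm $\lesssim\norm h_2$.

It remains to discard the terms with $|r|>\ell$. We have $e_{q_j}(\theta)=\exp(\ii N\sin(\theta-\vartheta_j))$. So the frequency $n$ of $h$ contributes to $\widehat F_\iota(r)$ the number $\widehat h(n)$ times an oscillatory integral, with a smooth compactly supported amplitude independent of $N$, $n$ and $r$. Its phase is $\psi(u)-ru$, where $\psi=n\theta-N\sin(\theta-\vartheta_j)$ and $\theta=\arcsin u$. On the support of the amplitude,
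\[
|\psi'(u)|=\frac{|n-N\cos(\theta-\vartheta_j)|}{\cos\theta}\le\frac{(2+2\pi^2)\eta N}{\cos\frac12}\le25\eta N\le\frac{|r|}2 .
\]
All higher derivatives of $\psi$ are $O(N)=O(|r|)$. Repeated integration by parts gives $|\widehat F_\iota(r)|\lesssim_A|r|^{-A}\sqrt N\norm h_2$ for every $A$. Since $\norm{e_{q_j+(\iota,r)}}_{C^2}\lesssim r^2$ for these $r$, the discarded terms sum to $O(N^{-\infty})\norm h_2$ in $C^2$. Summing over $j$ completes the proof.
\end{proof}

\subsubsection{Proof of Theorem \ref{th:main}}

The ring design has at most $(1+\eta+22K^{-1/2})\sqrt{2N}+O(1)$ antennas, and $\sqrt{2N}\le(1-\varepsilon/2)m+O(1)$. Choose $K\ge13$ with $\eta+22K^{-1/2}\le\varepsilon/4$. The claims on the number and the positions of the antennas then hold for large $m$.

Apply Proposition \ref{prop:barrier} with $\zeta=\varepsilon/2$. With probability at least $1-\varepsilon$, we have $\Sigma:=\sum_qv_qv_q^*+2Q\succeq\tau$, where $q$ runs over the differences $x_i-x_j$ with $i\ne j$ and $y_t-x_j$. Given $g\in\calT_N$, put $f=\Sigma^{-1}g$, $p_q=\sprod{f,v_q}$ and $h=2Qf$. Then
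\[
g=\sum_qp_qv_q+h,\qquad\sum_q|p_q|^2+\tfrac12\norm h_2^2=\sprod{\Sigma f,f}\le\tau^{-1}\norm g_2^2 .
\]
Each of these differences has $|q|\le(1+\eta)N$. So \eqref{eq:tail}, with $t$ small in terms of $\eta$, shows that $\norm{e_q-v_q}_{C^2}$ is exponentially small in $N$. We may therefore replace each $v_q$ by $e_q$, and $h$ by its approximation from Lemma \ref{lem:edge}. The total error in $C^2$ is $O(N^{-\infty})\norm g_2$. The coefficients have norm $\lesssim\tau^{-1/2}\norm g_2$, and $K$ and $\tau$ depend only on $\varepsilon$. \qed

\subsection{Proof of Theorem \ref{th:rec}}

Here implicit constants depend only on $\varepsilon$. We follow the dual certificate strategy of \cite{cfg1,cfg2}. Put
\[
l=\lfloor\varepsilon N/8\rfloor,\qquad L=N-l,\qquad t(\theta)=\min\{1,N\dist(\theta,\supp\mu_0)\}.
\]
For nodes separated by $2\pi\gamma$, the inequality of Montgomery and Vaughan \cite{mv} states that $\sum_{n=0}^{L'-1}|\sum_j\alpha_je^{\ii n\theta_j}|^2$ differs from $L'\norm\alpha_2^2$ by at most $\gamma^{-1}\norm\alpha_2^2$. In our case $\gamma^{-1}\le(1-\varepsilon/2)N$, so that
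\begin{equation}\label{eq:mv}
\frac{\varepsilon N}4\norm\alpha_2^2\le\sum_{n=0}^{L'-1}\Big|\sum_j\alpha_je^{\ii n\theta_j}\Big|^2\le2N\norm\alpha_2^2\qquad(N-2l\le L'\le N).
\end{equation}
Let $a(\theta)=L^{-1/2}(e^{\ii n\theta})_{0\le n<L}$, and let $V$ have the columns $a(\theta_j)$. By \eqref{eq:mv}, $V$ is injective, and $V$ and its pseudoinverse $V^+$ have norm $\lesssim1$.

\emph{Step 1: A trigonometric certificate.} Let $g(\theta)=\norm{VV^+a(\theta)}_2^2$. Then $g\in\calT_N$, $0\le g\le1$, $g(\theta_j)=1$, and $\norm g_2^2\le\int g=s/L$. We claim that
\begin{equation}\label{eq:cert}
1-g\gtrsim t^2 .
\end{equation}
The argument is a discrete form of a device of Haraux \cite{haraux}. Fix $\theta$, and put $\alpha=V^+a(\theta)$ and $r_n=e^{\ii n\theta}-\sum_j\alpha_je^{\ii n\theta_j}$. Then $\sum_{0\le n<L}|r_n|^2=L(1-g(\theta))$. For $1\le h\le l$,
\[
r_{n+h}-e^{\ii h\theta}r_n=\sum_j\alpha_j(e^{\ii h\theta}-e^{\ii h\theta_j})e^{\ii n\theta_j}.
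\]
Using \eqref{eq:mv} with $L'=L-l$, we obtain $\sum_j|\alpha_j|^2|e^{\ii h(\theta-\theta_j)}-1|^2\lesssim1-g(\theta)$.

For $|\phi|\le\pi$, the average of $|e^{\ii h\phi}-1|^2$ over $1\le h\le l$ is $\gtrsim\min\{1,l|\phi|\}^2$. To see this, use the terms with $h\le l/2$ if $l|\phi|\le2\pi$, and sum the geometric series otherwise. Hence $t(\theta)^2\norm\alpha_2^2\lesssim1-g(\theta)$. Since $1=(1-g(\theta))+\norm{V\alpha}_2^2$, multiplying by $t(\theta)^2$ proves \eqref{eq:cert}.

\emph{Step 2: Interpolation.} For all numbers $\alpha_j,\beta_j$ of modulus at most $1$, there is a $\varphi\in\calT_N$ with
\begin{equation}\label{eq:interp}
\varphi(\theta_j)=\alpha_j,\quad\varphi'(\theta_j)=N\beta_j,\quad\norm\varphi_\infty\lesssim1,\quad\norm\varphi_2^2\lesssim s/N.
\end{equation}
Indeed, let $\psi_j(\theta)=|(V^+a(\theta))_j|^2$. Then $\psi_j\in\calT_L$, $\psi_j(\theta_j)=1$, and $\psi_j$ has double zeros at the other nodes. Moreover $\sum_j\psi_j\lesssim1$ and $\int\psi_j\lesssim1/N$. Take
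\[
\varphi(\theta)=\sum_j\psi_j(\theta)\big(\alpha_j+\gamma_j\sin(l(\theta-\theta_j))\big),\qquad\gamma_j=\frac{N\beta_j-\alpha_j\psi_j'(\theta_j)}l .
\]
Bernstein's inequality gives $|\gamma_j|\lesssim1$, and \eqref{eq:interp} follows.

\emph{Step 3: Removing the bias.} For every $f\in\calT_N$ there is a $p$ with
\begin{equation}\label{eq:exact}
\norm p_2\le2C\norm f_2,\qquad|Wp-f|\lesssim\delta\norm f_2\,t^2 .
\end{equation}
Put $f_0=f$. Given $f_i$, let $p_i$ be the coefficients provided by the virtual array, and put $R_i=Wp_i-f_i$. By Step 2, there is an $f_{i+1}\in\calT_N$ with $\norm{f_{i+1}}_\infty\lesssim\delta\norm{f_i}_2$ such that $R_i+f_{i+1}$ and its derivative vanish at all nodes. Taylor's formula and Bernstein's inequality give $|R_i+f_{i+1}|\lesssim\delta\norm{f_i}_2t^2$. If $\delta_0$ is small, then $\norm{f_{i+1}}_2\le\frac12\norm{f_i}_2$. So $p=\sum_ip_i$ converges, and $Wp-f=\sum_i(R_i+f_{i+1})$. This proves \eqref{eq:exact}.

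\emph{Step 4: Conclusion.} Let $\mu$ satisfy $\norm\mu_{TV}\le\rho$ and $\norm{M(\mu-\mu_0)}_2\le2\sigma$. Every solution of \eqref{Pe} does so, since $\mu_0$ is feasible. Put $X=\int t^2d|\mu|$ and $E=C\sqrt{s/N}\,\sigma+\rho-1$. By \eqref{eq:dual} and \eqref{eq:exact},
\begin{equation}\label{eq:test}
\Big|\int f\,d(\mu-\mu_0)\Big|\lesssim\norm f_2\,(C\sigma+\delta X)\qquad(f\in\calT_N).
\end{equation}
Using \eqref{eq:cert} and $\int g\,d\mu_0=1$, we obtain
\[
X\lesssim\int(1-g)\,d|\mu|\le\rho-1+\Big|\int g\,d(\mu-\mu_0)\Big|\lesssim E+\delta X .
\]
For small $\delta_0$, this gives $X\lesssim E$.

Finally, choose unimodular $\alpha_j$ with $\alpha_j(\mu(I_j)-c_j)=|\mu(I_j)-c_j|$, and take $\varphi$ from \eqref{eq:interp} with $\beta_j=0$. The arcs $I_j$ are disjoint, and $|\varphi-\sum_j\alpha_j1_{I_j}|\lesssim t^2$. By \eqref{eq:test},
\[
\sum_j|\mu(I_j)-c_j|\lesssim\Big|\int\varphi\,d(\mu-\mu_0)\Big|+X\lesssim E .
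\]
This is the stability bound. For $\sigma=0$ and $\rho=1$ it forces $\mu=\mu_0$, which is the assertion about \eqref{P}. \qed

\subsection{Limits of Other Designs}

\begin{proof}[Proof of Proposition \ref{prop:limits}]
1. The range of $W$ has dimension at most $m^2-m+1$. If $2N+1$ is larger, some nonzero $g\in\calT_N$ is orthogonal to it. Then $\norm{Wp-g}_{C^2}\ge\norm g_2$ for all $p$.

2. Take $g(\theta)=e^{\ii N\theta}$. By \eqref{eq:tail} with $t$ small in terms of $\varepsilon$, we have
\[
1-\delta\le|\sprod{Wp,g}|\le mC\max_{j,k}\big|J_N(|\Delta_j-\Delta_k|)\big|\le mC\exp(-c_\varepsilon N).
\]

3. Let $s=\binom m2+1$, so that $2\pi/s>4\pi/m^2$. Small perturbations of $s$ equispaced atoms and of their weights remain separated by $4\pi/m^2$. They are parametrized injectively by an open subset of $\R^{2s}$. The operator $M$ maps them continuously into the Hermitian matrices with constant diagonal, a real space of dimension $2s-1$. By invariance of domain, two of them have the same image. Their masses agree, since the mass is the diagonal entry, so both can be normalized by the same factor.
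\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:linear}]
We combine a density argument in the spirit of Landau \cite{landau} with the positivity argument of \cite{redei,leech}. We may assume $m^2\le3N$. Differences $q=x_j-x_k$ are counted with multiplicity. We claim that every interval $I\subseteq[-N,N]$ contains at least $|I|-o(N)$ of them.

Fix $\xi>0$, and a smooth $\chi$ with $0\le\chi\le1$, compactly supported in $(-\pi,\pi)$, such that $\norm{1-\chi}_2^2\le\xi$. Let $I'$ be the set of integers at distance at least $\sqrt N$ from the complement of $I$. On the polynomials with frequencies in $I'$, the quadratic form $\norm{(1-\chi)g}_2^2$ has trace at most $\xi|I'|$. Hence $\norm{(1-\chi)g}_2\le\frac14\norm g_2$ on a subspace of dimension at least $(1-16\xi)|I'|$.

Suppose that $I$ contains fewer differences than this. Then the subspace contains a unit vector $g$ with $\sprod{e^{\ii qu},\chi g}=0$ for all differences $q\in I$. For $q\notin I$, this inner product is $O(N^{-\infty})$, by the smoothness of $\chi$. The approximation $\tilde g$ of $g$ given by the hypothesis therefore satisfies $\sprod{\tilde g,\chi g}=o(1)$. On the other hand, $|\sprod{\tilde g,\chi g}|\ge\sprod{g,\chi g}-\frac12\ge\frac14$. This is a contradiction for large $N$. Since $\xi$ is arbitrary, the claim follows.

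Apply the claim to a partition of $[-N,N]$ into equal intervals whose number grows sufficiently slowly. We can then select $2N-o(N)$ differences for which $q/N$ is asymptotically equidistributed in $[-1,1]$. Bounding the cosine by $1$ for all other differences, we get for fixed $t>0$
\[
0\le\Big|\sum_je^{\ii tx_j/N}\Big|^2=\sum_q\cos(tq/N)\le2N\frac{\sin t}t+m^2-2N+o(N).
\]
It remains to note that $\min_t(\sin t)/t=-0.2172\ldots$
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:uca}]
With $\phi=\pi(j+k)/m$, we have
\[
\sprod{\Delta_j-\Delta_k,u_\theta}=2D\sin\big(\pi(j-k)/m\big)\sin(\theta-\phi).
\]
This is invariant under the reflection $\theta\mapsto\pi+2\phi-\theta$. Since $2\phi$ is a multiple of $2\pi/m$, the reflection maps $\mu_\alpha$ to $\mu_{\pi-\alpha}$. Hence the $(j,k)$ entries of the two covariance matrices agree. The two measures are different unless $2\alpha-\pi$ is a multiple of $2\pi/m$.
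\end{proof}

\end{document}
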